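\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\mytop}{\mathbf{t}}
\newcommand{\mybot}{\mathbf{b}}
\newcommand{\hilb}[1]{\|#1\|_{\mathrm H}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The oracle complexity of mean payoff games in terms of their condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mean payoff games, value iteration, condition number, oracle complexity, nonexpansive maps}

\begin{abstract}
Consider a mean payoff game that has a bias vector and a nonzero value. Allamigeon, Gaubert, Katz, and Skomra bounded the number of steps in which value iteration finds its winner by the product $\kappa$ of the condition number and the least Hilbert seminorm of a bias vector. We study how far this bound can be improved by algorithms that access the game only by evaluating its Shapley operator. We show that when the dimension $n$ is at least of order $\kappa\log\kappa$, not a single one of the $\lceil\kappa\rceil$ evaluations can be saved in the worst case, unless a bound on $\kappa$ is promised in advance. Under the promise $\kappa\le K$, and for $n$ at least of order $K\log K$, the complexity is exactly $\lfloor K/2\rfloor+1$. Then, we prove that for all $n\ge5$ and $K\ge12$, every randomized algorithm needs $\Omega(n\log(1+K/n))$ evaluations. This is optimal up to a constant factor when $K=O(n)$, and when $K\ge n^{1+a}$ for a fixed $a>0$. As a consequence, the randomized query complexity of finding an $\eta$-approximate fixed point of a sup-norm nonexpansive self-map of $[0,1]^d$ is $\Theta(d\log(1/\eta))$ for $\eta\le d^{-1-a}$, which removes a factor $\log d$ from the known lower bound.
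\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A mean payoff game is described by its Shapley operator $F\colon\R^n\to\R^n$. When the equation $F(v)=\rho+v$ has a solution, the sign of the scalar $\rho$ tells which player wins. Generic semidefinite feasibility problems over Puiseux series reduce to such games~\cite{AGS18}. With this application in mind, Allamigeon, Gaubert, Katz, and Skomra~\cite{AGKS18} identified $\cond(F)=|\rho|^{-1}$ as a condition number. They bounded the number of steps of value iteration by
\[
\kappa(F)\coloneqq R(F)\cond(F)\,,
\]
where $R(F)$ is the least Hilbert seminorm of a solution $v$; see \cite[Theorem~18]{AGKS18} and \cite[Theorem~10]{AGKS22}. This bound uses nothing about $F$ beyond monotonicity and additive homogeneity, and the algorithm does nothing with $F$ but evaluate it.

Value iteration is a very restricted way to use these evaluations. An algorithm could extrapolate, keep its whole history, probe $F$ at random points, or evaluate $F$ at many points in parallel. We ask how much can be gained in this way. In other words, we ask whether $\kappa(F)$ measures the difficulty of the problem, or only the speed of one method.

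\subsection{Main results}
We count evaluations of $F$, and all other computation is free. We always assume that $F$ has a bias vector $v$ and that $\rho\ne0$.

Our first result is that, in large dimension, the bound $\lceil\kappa\rceil$ is exact. An algorithm that gives a wrong answer with probability at most $1/3$ on every game cannot save one evaluation in the worst case (Theorem~\ref{th-exact}). This remains true for quantum algorithms, and if we count rounds of $p$ parallel evaluations, as soon as $n$ is at least of order $\kappa\log(p\kappa)$. The hard instances are deterministic games with $O(n)$ states. In a polynomially larger dimension, which also depends on the distance from $\kappa$ to the preceding integer, they can be taken to be Markov decision processes. If the evaluations have an error $\epsilon<|\rho|/2$, the exact bound becomes $\lceil R/(|\rho|-2\epsilon)\rceil$. Hence the factor $3$ by which the finite precision algorithm of~\cite{AGKS18} is slowed down at $\epsilon=|\rho|/3$ is also unavoidable. Finally, if a bound $\kappa(F)\le K$ is promised, the complexity in large dimension is exactly $\lfloor K/2\rfloor+1$ (Theorem~\ref{th-promise}).

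Our second result covers all dimensions. Let $Q(n,K)$ be the number of evaluations needed by a randomized algorithm under the promise $\kappa(F)\le K$. We prove that, for $n\ge5$ and $K\ge12$,
\begin{equation}\label{e-main}
c\,n\log(1+K/n)\;\le\;Q(n,K)\;\le\;\min\bigl\{\lfloor K/2\rfloor+1,\;C\,n\log K\bigr\}\,,
\end{equation}
where $c,C>0$ are absolute constants. The new part is the lower bound (Theorem~\ref{th-all}); the bound $Cn\log K$ follows from the work of Chen, Li, and Yannakakis~\cite{CLY25}. Thus $Q(n,K)=\Theta(K)$ when $K=O(n)$, and $Q(n,K)=\Theta(n\log K)$ when $K\ge n^{1+a}$ for a fixed $a>0$. Between these two ranges, the bounds differ by a factor $O(\log n/\log\log n)$, which we do not remove. With $p$ evaluations per round, the lower bound is divided by $O(\log^2(2p))$. The games used for this result are deterministic, but their description has a size exponential in $n$.

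The same construction gives an $\Omega(d\log(1+1/(d\eta)))$ randomized lower bound for finding an $\eta$-approximate fixed point of a sup-norm nonexpansive self-map of $[0,1]^d$, even when the map is order-preserving (Corollary~\ref{cor-cube}).

\subsection{Related works}
The analysis of value iteration for deterministic games goes back to Zwick and Paterson~\cite{ZP96}. For average reward Markov decision processes, Lee and Ryu~\cite{LR25} proved that the convergence rate of value iteration type methods is optimal among algorithms whose iterates stay in the span of the previous residuals. They left open the possibility of doing better without this restriction. Theorem~\ref{th-exact} excludes this for the problem of deciding the sign of the mean payoff. In Hilbert spaces, the exact complexity of nonexpansive fixed point problems was found by Park and Ryu~\cite{PR22}.

The closest work is that of Diakonikolas, Guzm\'an, and Mart\'inez-Rubio~\cite{DGM26}. For sup-norm nonexpansive self-maps of $[0,1]^d$ and $\eta=O(d^{-1-a})$, they prove an $\Omega(d\log(1/\eta)/\log d)$ randomized lower bound, and they leave open the gap with the $O(d\log(1/\eta))$ upper bound of~\cite{CLY25}. Corollary~\ref{cor-cube} closes this gap. They also report an earlier $\Omega(1/\eta)$ bound of theirs in dimension $\Omega(1/\eta)$. The latter has the order of magnitude of Theorem~\ref{th-exact}, whose point is the exact count, for Shapley operators and for parallel and quantum algorithms. We refer to~\cite{DGM26} for an account of the polynomial time algorithms for sup-norm contractions announced in 2026. Our bounds concern oracle access only, and not games given explicitly.

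Several ingredients of our proofs come from elsewhere. Hiding a sequence of random secrets so that each round uncovers only one of them is the method of Nemirovski~\cite{Nem94} in parallel convex optimization. Its quantum version is due to Garg, Kothari, Netrapalli, and Sherif~\cite{GKNS21}, and rests on the hybrid argument of~\cite{BBBV97}. Coding a bit by two coordinates is the usual way to make a circuit monotone~\cite{Gol77}. Truncations that hide information are used in~\cite{DGM26}. Making every step of an outer search cost a fresh binary search is the idea behind the lower bound of~\cite{EPRY20} for Tarski fixed points, and our outer search resembles the recursively combed cube orientations of~\cite{SS04}. The main point of Section~\ref{sec-all} is to carry out such a composition with a Lipschitz constant equal to one, and with a bias that grows only additively with the number of steps.

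\subsection{Organization of the paper}
Section~\ref{sec-prelim} fixes the model and collects the upper bounds. The exact bounds in large dimension are proved in Section~\ref{sec-exact}. The lower bound in~\eqref{e-main} and its consequence for fixed points are proved in Section~\ref{sec-all}, which is independent of Section~\ref{sec-exact}.

\section{Preliminaries on Shapley operators and oracles}\label{sec-prelim}

\subsection{Shapley operators and condition numbers}
We write $[n]=\{1,\dots,n\}$, $\mytop(x)=\max_ix_i$, $\mybot(x)=\min_ix_i$, and $\hilb{x}=\mytop(x)-\mybot(x)$. A scalar is added to a vector entrywise. A map $F$ is \emph{order-preserving} if $x\le y$ implies $F(x)\le F(y)$, and \emph{additively homogeneous} if $F(\lambda+x)=\lambda+F(x)$ for all $\lambda\in\R$. A \emph{Shapley operator} is a self-map of $\R^n$ with both properties. It is nonexpansive in the sup-norm.

A \emph{bias} of $F$ is a vector $v$ such that $F(v)=\rho+v$ for some scalar $\rho$. This scalar is then unique, and is denoted by $\rho(F)$. We let $R(F)$ be the minimum of $\hilb v$ over all biases. We say that $F$ is \emph{well-posed} if it has a bias and $\rho(F)\ne0$. In this case $\kappa(F)=R(F)/|\rho(F)|$.

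Let $v$ be a bias, and write $\rho=\rho(F)$ and $R=R(F)$. From $v-\mytop(v-x)\le x\le v-\mybot(v-x)$ we get
\begin{equation}\label{e-forced}
F_i(x)\ge x_i+\rho\ \text{ if } i\in\arg\max(v-x),\qquad
F_i(x)\le x_i+\rho\ \text{ if } i\in\arg\min(v-x)\,.
\end{equation}
Applying the iterate $F^\ell$ to the same inequalities with $x=0$ gives
\begin{equation}\label{e-iter}
\ell\rho-R\le\mybot(F^\ell(0))\le\ell\rho\le\mytop(F^\ell(0))\le\ell\rho+R\,.
\end{equation}

Two classes of operators will appear. The operator of a \emph{Markov decision process} has coordinates that are finite maxima of affine maps whose linear parts are probability vectors. The operator of a \emph{deterministic game} has the form
\[
F_j(x)=\min_i\bigl(-A_{ij}+\max_l\,(B_{il}+x_l)\bigr)\,,
\]
where $A$ and $B$ have entries in $\R\cup\{-\infty\}$, and their rows are indexed by the states of Player Max. By distributivity, every map built from terms $x_l+\text{constant}$ by finite minima and maxima has this form. If such an operator is well-posed, then $\rho(F)>0$ exactly when the inequalities $\sum_jt^{A_{ij}}\mathbf{x}_j\le\sum_lt^{B_{il}}\mathbf{x}_l$ have a nonzero nonnegative solution over Puiseux series in $t$. Deterministic games thus correspond to the diagonal case of the semidefinite problems of~\cite{AGKS18}.

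An operator on $\R^n$ can be \emph{padded} to any larger dimension, by ignoring the new variables and repeating its first coordinate. This preserves $\rho$, $R$, the two classes above, and the number of states of Player Max.

\subsection{The oracle model}
An \emph{$\epsilon$-oracle} for $F$ is a map $\tilde F$ such that $\|\tilde F(x)-F(x)\|_\infty\le\epsilon$ for all $x$. The oracle is exact unless we say otherwise. An algorithm works in \emph{rounds}. In each round it submits at most $p$ points of $\R^n$, chosen in view of the earlier answers, and it receives the values of the oracle at these points. It has to output the sign of $\rho(F)$. The sequential case is $p=1$. A randomized algorithm is a random choice of a deterministic one, made independently of the oracle.

An algorithm is \emph{sound} for a class of operators and an error $\epsilon$ if, for every well-posed $F$ in the class and every $\epsilon$-oracle for $F$, it outputs the wrong sign with probability at most $1/3$. A sound algorithm is allowed to run forever.

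We denote by $Q_p(n,K)$ the least $N$ for which some randomized algorithm with at most $N$ rounds is correct with probability at least $2/3$ on every well-posed Shapley operator on $\R^n$ with $\kappa(F)\le K$. We set $Q=Q_1$.

Section~\ref{sec-exact} also covers quantum algorithms. Such an algorithm fixes a countable set of query points and a family $(U_y)_{y\in\R^n}$ of unitary operators on an answer register. A round applies $\sum_x|x\rangle\langle x|\otimes U_{\tilde F(x)}$ to each of $p$ pairs of registers.

\subsection{Upper bounds}
We shall use the following result.

\begin{theorem}[\cite{CLY25}]\label{th-cly}
There is a deterministic algorithm which, given $0<\eta\le1/2$ and a sup-norm nonexpansive self-map $f$ of $[0,1]^d$, finds $x$ such that $\|f(x)-x\|_\infty\le\eta$ with $O(d\log(1/\eta))$ evaluations of $f$.
\end{theorem}

The first item below is the bound of~\cite{AGKS18,AGKS22}, with the rounding made explicit.

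\begin{proposition}\label{prop-upper}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\epsilon\ge0$, there is a sound deterministic algorithm which stops after at most $\max\{1,\lceil R(F)/(|\rho(F)|-2\epsilon)\rceil\}$ evaluations whenever $|\rho(F)|>2\epsilon$.
\item[(ii)] We have $Q(n,K)\le\lfloor K/2\rfloor+1$.
\item[(iii)] We have $Q(n,K)=O(n\log K)$ for $K\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Compute $u^\ell=\tilde F^\ell(0)$, so that $\|u^\ell-F^\ell(0)\|_\infty\le\ell\epsilon$. Stop at the first $\ell\ge1$ such that $\mybot(u^\ell)\ge\ell\epsilon$, with output $+$, or $\mytop(u^\ell)\le-\ell\epsilon$, with output $-$. By~\eqref{e-iter}, the output is correct, and one of the two conditions holds once $\ell(|\rho|-2\epsilon)\ge R$.

(ii) By~\eqref{e-iter}, the number $\mytop(F^\ell(0))+\mybot(F^\ell(0))$ is within $R$ of $2\ell\rho$. It has the sign of $\rho$ when $2\ell>K$.

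(iii) Let $M=\|F(0)\|_\infty$. By~\eqref{e-iter}, we have $|\rho|\le M\le(K+1)|\rho|$, and so $R\le KM$. Put $L=2(K+1)M$ and $\gamma=M/(2K+2)<|\rho|$. Let $f(x)$ be the entrywise projection of $F(x)$ on $[0,L]$. After a rescaling, Theorem~\ref{th-cly} finds $x\in[0,L]^n$ with $\|f(x)-x\|_\infty\le\gamma$ in $O(n\log K)$ evaluations. Suppose that $\rho>0$. Take a bias $v$ with $\hilb v=R$, and $i\in\arg\max(v-x)$. By~\eqref{e-forced}, $f_i(x)\ge\min(x_i+\rho,L)$, which forces $x_i\ge L-\gamma$. Hence every entry of $x$ is at least $L-\gamma-R>L/2$. Symmetrically, if $\rho<0$, every entry of $x$ is less than $L/2$.
\end{proof}

\section{Exact optimality of value iteration in large dimension}\label{sec-exact}

\subsection{Concealed pairs of operators}
We shall construct two operators whose mean payoffs differ by $1$, whose biases have seminorm $m$, and which cannot be told apart in $m$ rounds.

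\begin{definition}
Let $L_1,\dots,L_m$ be independent random variables taking finitely many values. A pair $(G^-,G^+)$ of maps determined by these variables is \emph{$(m,\delta)$-concealed} if there are maps $G^{[1]},\dots,G^{[m]}$, with $G^{[j]}$ determined by $L_1,\dots,L_j$, such that
\[
\Prob\bigl(G^-(x)=G^+(x)=G^{[j]}(x)\bigm|L_1,\dots,L_{j-1}\bigr)\ge1-\delta
\qquad\text{for all } x\in\R^n,\ j\in[m]\,.
\]
\end{definition}

This property is preserved if we pad all the maps, add the same constant to them, or conjugate them by the same homothety.

\begin{lemma}\label{lem-hybrid}
Let $(G^-,G^+)$ be $(m,\delta)$-concealed, and consider an algorithm with $m$ rounds that accepts or rejects. Its acceptance probabilities with the oracles $G^-$ and $G^+$, averaged over $L_1,\dots,L_m$, differ by at most $mp\delta$ if it is randomized, and by at most $4m\sqrt{p\delta}$ if it is quantum.
\end{lemma}

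\begin{proof}
Consider the \emph{ideal run}, in which round $j$ is answered by $G^{[j]}$. Call $x$ \emph{bad for round $j$} if $G^-(x)$, $G^+(x)$, and $G^{[j]}(x)$ are not all equal.

In the randomized case, fix the random choices of the algorithm. The queries of round $j$ of the ideal run are determined by $L_1,\dots,L_{j-1}$, so each of them is bad with probability at most $\delta$. If no query of the ideal run is bad, the runs with $G^-$ and with $G^+$ both coincide with it.

In the quantum case, defer all measurements to the end. Let $\psi_j$ be the state of the ideal run just before round $j$. It is determined by $L_1,\dots,L_{j-1}$. Let $\Pi_j$ be the projector on the $p$-tuples of queries that contain a bad point for round $j$. Then $\E\|\Pi_j\psi_j\|^2\le p\delta$. The unitary operators of a round with $G^\pm$ and with $G^{[j]}$ agree on the kernel of $\Pi_j$. Replacing the ideal rounds by the true ones, from the last to the first, moves the final state by at most $2\sum_j\|\Pi_j\psi_j\|$. The final states with $G^-$ and $G^+$ are therefore at expected distance at most $4m\sqrt{p\delta}$. The distance between two unit vectors bounds the difference between their acceptance probabilities.
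\end{proof}

\subsection{A hidden circuit}
In the next lemma, $L_1,\dots,L_m$ are secret sets of coordinates. The first one is visible. The set $L_{j+1}$ becomes visible only at points that are large on $L_j$. The two operators differ by one link, which starts from $L_m$ and closes this path into a circuit.

\begin{lemma}\label{lem-circuit}
Let $L_1,\dots,L_m$ be independent random subsets of $[n]$, nonempty and pairwise disjoint, and let $0\le\theta\le1$. Let $\mu,\lambda_1,\dots,\lambda_m\colon\R^n\to\R$ be order-preserving and additively homogeneous, where $\mu$ is not random and $\lambda_j$ is determined by $L_j$. Suppose that:
\begin{enumerate}
\item[(a)] $\lambda_j(x)=\xi-\theta$ whenever $x$ is equal to a constant $\xi$ on $L_j$;
\item[(b)] $\mu(x)=0$ whenever $0\le x\le2m$ and $x$ vanishes outside $L_1\cup\dots\cup L_m$;
\item[(c)] $\Prob(\lambda_j(x)>\mu(x))\le\delta_0$ for all $x$ and $j$.
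\end{enumerate}
Set $\mu^-=\mu$, $\mu^+=\max(\mu,\lambda_m)$, and
\begin{equation}\label{e-G}
G^\pm_i(x)+\frac12=
\begin{cases}
\mu^\pm(x)+(1+\theta)m&\text{if } i\in L_1,\\
\max(\mu^\pm(x),\lambda_{j-1}(x))&\text{if } i\in L_j,\ 2\le j\le m,\\
\mu^\pm(x)&\text{otherwise.}
\end{cases}
\end{equation}
Then $(G^-,G^+)$ is an $(m,m\delta_0)$-concealed pair of Shapley operators, with $\rho(G^\pm)=\pm1/2$ and $R(G^\pm)\le(1+\theta)m$.
\end{lemma}

\begin{proof}
Let $v^+$ and $v^-$ vanish outside the sets $L_j$, and put
\[
v^+_i=(1+\theta)(m+1-j),\qquad v^-_i=(1+\theta)m-(j-1)\theta\qquad\text{for } i\in L_j\,.
\]
Their entries lie in $[0,(1+\theta)m]$, so $\mu(v^\pm)=0$ by~(b). By~(a), $\lambda_m(v^+)=1$, and so $\mu^+(v^+)=1$. Moreover, $\lambda_{j-1}(v^+)=v^+_i+1$ and $\lambda_{j-1}(v^-)=v^-_i$ for $i\in L_j$ and $j\ge2$. Substituting in~\eqref{e-G}, we find $G^\pm(v^\pm)=v^\pm\pm1/2$.

Let $G^{[j]}_i$ be equal to $G^-_i$ if $i\in L_1\cup\dots\cup L_j$, and to $\mu-1/2$ otherwise. This map is determined by $L_1,\dots,L_j$. If $\lambda_l(x)\le\mu(x)$ for all $l\ge j$, then $G^-(x)=G^+(x)=G^{[j]}(x)$. This condition is independent of $L_1,\dots,L_{j-1}$, and it fails with probability at most $m\delta_0$ by~(c).
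\end{proof}

We apply the lemma with $\delta_0=1/(2304\,pm^3)$. With $\delta=m\delta_0$, both bounds of Lemma~\ref{lem-hybrid} are then at most $1/12$. Set
\[
n_0(m,p)\coloneqq2m\lceil\log_2(2304\,pm^3)\rceil\,.
\]

\begin{lemma}\label{lem-instances}
There is an $(m,m\delta_0)$-concealed pair with $\rho(G^\pm)=\pm1/2$ and $R(G^\pm)\le(1+\theta)m$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\theta=0$, $n\ge n_0(m,p)$, and the $G^\pm$ are operators of deterministic games in which Player Max has at most $n$ states;
\item[(ii)] $0<\theta\le1$, $n\ge C_0\,\theta^{-3}m^5\log^2(2pm)$ for an absolute constant $C_0$, and the $G^\pm$ are operators of Markov decision processes.
\end{enumerate}
\end{lemma}

\begin{proof}
By padding, it suffices to give one construction within the stated dimension.

(i) Let $g=\lceil\log_2(1/\delta_0)\rceil$. Split $2mg$ coordinates into pairs, and assign $g$ pairs to each $j\in[m]$. Form $L_j$ by choosing one element in each of its pairs, uniformly and independently. Put
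\[
\lambda_j(x)=\min_{i\in L_j}x_i\,,\qquad\mu(x)=\max_{\text{pairs }\{i,i'\}}\min(x_i,x_{i'})\,.
\]
Condition~(a) is clear, and~(b) holds because every pair has an element that was not chosen. If $\lambda_j(x)>\mu(x)$, then $L_j$ contains the strictly larger coordinate of each of its $g$ pairs. This has probability at most $2^{-g}$, which gives~(c).

Each coordinate of~\eqref{e-G} is a maximum of terms $\text{constant}+\min_{i\in I}x_i$, where $I$ is a pair or one of the sets $L_j$. We replace $G^\pm$ by $x\mapsto-G^\mp(-x)$. This preserves the conclusions of Lemma~\ref{lem-circuit}, and it gives deterministic games in which Player Max has $m(g+1)\le2mg$ states.

(ii) Let $k=1+\lceil\log_2(1/\delta_0)\rceil$, $g=\lceil4mk/\theta\rceil$, and $q=\lceil4m^2g/\theta\rceil$. We use a coordinate $x_0$ and $mg$ groups of $q$ coordinates, so the dimension is $O(\theta^{-3}m^5k^2)$. Assign $g$ groups to each $j\in[m]$, and form $L_j$ by choosing one element in each of its groups, uniformly and independently. Let $\nu(x)=\max_{|I|=q}q^{-1}\sum_{i\in I}x_i$ be the mean of the $q$ largest entries of $x$, and put
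\[
\lambda_j(x)=-\theta+\frac1g\sum_{i\in L_j}x_i\,,\qquad
\mu(x)=\max\Bigl(x_0,\ \nu(x)-\frac\theta2,\ \mytop(x)-2m\Bigr)\,.
\]
Then~\eqref{e-G} defines operators of Markov decision processes, and~(a) holds. A vector as in~(b) has $x_0=0$, $\mytop(x)\le2m$, and $\nu(x)\le2m^2g/q\le\theta/2$, so~(b) holds.

To prove~(c), fix $x$. The set $S=\{i\colon x_i>\nu(x)\}$ has fewer than $q$ elements. Hence $|L_j\cap S|$ is a sum of independent Bernoulli variables with total mean at most $1$, and so $\Prob(|L_j\cap S|\ge k)\le1/k!\le\delta_0$. The entries of $x$ outside $S$ are at most $\mu(x)+\theta/2$, and all its entries are at most $\mu(x)+2m$. Thus, if $|L_j\cap S|<k$, we have $\lambda_j(x)\le-\theta+\mu(x)+\theta/2+2mk/g\le\mu(x)$.
\end{proof}

\subsection{The exact bounds}
We can now show that the first two bounds of Proposition~\ref{prop-upper} cannot be lowered.

\begin{theorem}\label{th-exact}
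Let $\epsilon\ge0$, $r>2\epsilon$, and $R>r-2\epsilon$. Put $N=\lceil R/(r-2\epsilon)\rceil$ and $m=N-1$. Consider one of the following classes of operators on $\R^n$:
\begin{enumerate}
\item[(i)] deterministic games with at most $n$ states of Player Max, where $n\ge n_0(m,p)$;
\item[(ii)] Markov decision processes, where $n\ge C_0\,\theta^{-3}m^5\log^2(2pm)$ for some $\theta\in(0,1]$ such that $(1+\theta)m<R/(r-2\epsilon)$.
\end{enumerate}
Take a randomized or quantum algorithm with $p$ evaluations per round which is sound for this class and for the error $\epsilon$. Then there are an operator $F$ in the class, with $\rho(F)=r$ and $R(F)\le R$, and an $\epsilon$-oracle for $F$, on which the algorithm outputs the correct sign in fewer than $N$ rounds with probability at most $5/12$.
\end{theorem}

\begin{proof}
Put $\theta=0$ in case~(i). In both cases, $h\coloneqq R/((1+\theta)m)$ is greater than $r-2\epsilon$. Take the pair of Lemma~\ref{lem-instances}, and define
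\[
\tilde F^\pm(x)=h\,G^\pm(x/h)+r-\epsilon-h/2\,,\qquad F^\pm=\tilde F^\pm\pm\epsilon\,.
\]
The operators $F^\pm$ belong to the class, and $\tilde F^\pm$ is an $\epsilon$-oracle for $F^\pm$. Moreover,
\[
\rho(F^+)=r,\qquad R(F^+)\le R,\qquad\rho(F^-)=r-2\epsilon-h<0\,.
\]
Say that the algorithm accepts if it outputs $+$ within $m$ rounds. By soundness, it accepts $\tilde F^-$ with probability at most $1/3$. The pair $(\tilde F^-,\tilde F^+)$ is $(m,m\delta_0)$-concealed. By Lemma~\ref{lem-hybrid}, the average probability of accepting $\tilde F^+$ is at most $1/3+1/12$. It remains to choose a value of $(L_1,\dots,L_m)$ for which this probability does not exceed its average.
\end{proof}

\begin{theorem}\label{th-promise}
If $K\ge2$ and $n\ge n_0(\lfloor K/2\rfloor,p)$, then $Q_p(n,K)=\lfloor K/2\rfloor+1$. The lower bound also holds for quantum algorithms.
\end{theorem}

\begin{proof}
Let $m=\lfloor K/2\rfloor$. The operators of Lemma~\ref{lem-instances}(i) satisfy $\kappa(G^\pm)\le2m\le K$. For a correct algorithm, the probabilities of the output $+$ on $G^+$ and on $G^-$ differ by at least $1/3$. By Lemma~\ref{lem-hybrid}, this requires more than $m$ rounds. The upper bound is Proposition~\ref{prop-upper}(ii).
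\end{proof}

\section{A lower bound in every dimension}\label{sec-all}

In the previous section, each secret costs one round. We now make each secret cost a binary search, while using only four coordinates for it. Two coordinates that copy each other up to an unknown shift can slide together along a line, and a small drift decides at which end of this line they settle. Once the displacements are truncated, the drift can only be seen near the line, and the line must be found by bisection. The end at which one level settles selects the shift and the drift of the next level. A wrong guess selects data that look exactly as plausible as the true ones, so the bisections cannot usefully be run at the same time.

\subsection{The operator of a labeled tree}
Fix integers $m,D\ge1$, and let $H=m(4D+1)+1$. Note that $H\le6mD$. For $j\in[m]$, a \emph{node of level $j$} is a word $\omega\in\{0,1\}^{j-1}$. A \emph{labeling} gives each node a \emph{shift} $c_\omega\in\{4,8,\dots,4D\}$ and a \emph{bit} $s_\omega\in\{0,1\}$. For $e\in\{0,1\}$, we put $\delta_{\omega e}=1$ if $e=s_\omega$, and $\delta_{\omega e}=-1$ otherwise.

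We write $\omega_{<j}$ for the prefix of length $j-1$ of a word $\omega$. The \emph{true word} $\tau\in\{0,1\}^m$ is defined recursively by $\tau_j=s_{\tau_{<j}}$. The \emph{true nodes} are the prefixes $\tau_{<j}$, $j\in[m]$.

We work in dimension $4m+1$. A vector $x$ has a coordinate $x_0$, and coordinates $y_{je}$ and $z_{je}$ for $j\in[m]$ and $e\in\{0,1\}$. For a node $\omega$ of level $j$, let
\[
\alpha_\omega(x)=\min\Bigl(x_0+H,\ \min_{i<j}y_{i\omega_i}\Bigr),\qquad
\beta_j(x)=\max\Bigl(x_0-H,\ \max_{i<j}\min(y_{i0},y_{i1})\Bigr)\,,
\]
where the inner terms are absent if $j=1$. Define a map $T$, with coordinates $T_0$, $Y_{je}$, and $Z_{je}$, by
\begin{align*}
T_0(x)&=y_{m1}\,,\\
Y_{je}(x)&=\max\Bigl(\beta_j(x),\ \max_{\omega\in\{0,1\}^{j-1}}\min\bigl(\alpha_\omega(x),\,z_{je}+c_\omega+\delta_{\omega e}\bigr)\Bigr)\,,\\
Z_{je}(x)&=\max\Bigl(\beta_j(x),\ \max_{\omega\in\{0,1\}^{j-1}}\min\bigl(\alpha_\omega(x),\,y_{je}-c_\omega+\delta_{\omega e}\bigr)\Bigr)\,.
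\end{align*}
The operator of the labeling is the entrywise truncation
\begin{equation}\label{e-F}
F(x)=\max\bigl(x-1,\ \min(T(x),\,x+1)\bigr)\,.
\end{equation}
It is built by minima and maxima from variables shifted by integers of absolute value at most $H$. Hence it is the Shapley operator of a deterministic game with such payments.

Given $x$, let $\sigma_i(x)=1$ if $y_{i1}>y_{i0}$, and $\sigma_i(x)=0$ otherwise. We say that $x$ \emph{visits} the nodes $\sigma(x)_{<j}$, $j\in[m]$. If a node $\omega$ of level $j$ is not visited, then $y_{i\omega_i}=\min(y_{i0},y_{i1})$ for some $i<j$, and so $\alpha_\omega(x)\le\beta_j(x)$. Therefore, only the visited node $\omega=\sigma(x)_{<j}$ matters:
\begin{equation}\label{e-local}
\begin{aligned}
Y_{je}(x)&=\max\bigl(\beta_j(x),\min(\alpha_\omega(x),\,z_{je}+c_\omega+\delta_{\omega e})\bigr)\,,\\
Z_{je}(x)&=\max\bigl(\beta_j(x),\min(\alpha_\omega(x),\,y_{je}-c_\omega+\delta_{\omega e})\bigr)\,.
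\end{aligned}
\end{equation}

\begin{lemma}\label{lem-bias}
The operator~\eqref{e-F} is well-posed. We have $\rho(F)=1$ if $\tau_m=1$, and $\rho(F)=-1$ if $\tau_m=0$. Moreover, $\kappa(F)\le2H\le12mD$.
\end{lemma}

\begin{proof}
Let $\rho=2\tau_m-1$. We construct a bias $v$ level by level, starting from $v_0=0$. Suppose that the coordinates of the levels $i<j$ have been chosen, and that $\sigma(v)_{<j}=\tau_{<j}$. They determine $\alpha=\alpha_{\tau_{<j}}(v)$ and $\beta=\beta_j(v)$. We assume inductively that
\begin{equation}\label{e-induct}
H-(j-1)\le\alpha\le H\,,\qquad-H\le\beta\le-H+(j-1)(4D+1)\,,
\end{equation}
which is true for $j=1$. Let $c$ be the shift of $\tau_{<j}$. By~\eqref{e-induct}, $\alpha>0$ and $\beta<-4D$, so that $4\le c\le\alpha-\beta$. In particular, the right-hand sides of~\eqref{e-local} are projections on the interval $[\beta,\alpha]$.

For $e=\tau_j$, the drift is $+1$, and we set
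\[
y_{je}=\alpha-\rho\,,\qquad z_{je}=\alpha-c+1-2\rho\,.
\]
Then $z_{je}+c+1\ge\alpha$, so $Y_{je}(v)=\alpha=y_{je}+\rho$. Also $y_{je}-c+1\in[\alpha-c,\alpha]$, so $Z_{je}(v)=y_{je}-c+1=z_{je}+\rho$.

For $e\ne\tau_j$, the drift is $-1$, and we set
\[
z_{je}=\beta-\rho\,,\qquad y_{je}=\beta+c-1-2\rho\,.
\]
Then $y_{je}-c-1\le\beta$, so $Z_{je}(v)=\beta=z_{je}+\rho$. Also $z_{je}+c-1\in[\beta,\beta+c]$, so $Y_{je}(v)=z_{je}+c-1=y_{je}+\rho$.

These values satisfy
\begin{equation}\label{e-rails}
y_{j\tau_j}\ge H-j\ge1\,,\qquad y_{j,1-\tau_j}\le-H+j(4D+1)\le-1\,.
\end{equation}
Thus $\sigma_j(v)=\tau_j$, and~\eqref{e-induct} holds at the next level.

We have obtained $T(v)=\rho+v$ in all the coordinates other than $0$. Since $|\rho|=1$, the same holds for $F(v)$. By~\eqref{e-rails}, $T_0(v)=y_{m1}$ is at least $1$ if $\tau_m=1$, and at most $-1$ otherwise. Hence $F_0(v)=\rho$, and $v$ is a bias. All the entries of $\rho+v$ lie in $[-H,H]$, so $\hilb v\le2H$.
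\end{proof}

\subsection{What the evaluations reveal}
A \emph{test} of a node $\omega$ at a real number $\Delta$ has the outcome ``below'' if $c_\omega\le\Delta-2$, and ``above'' if $c_\omega\ge\Delta+2$. Otherwise, its outcome is the label $(c_\omega,s_\omega)$, and we say that it \emph{opens} the node. Since the shifts are multiples of $4$, a given test opens the node for at most one value of $c_\omega$. With a query $x$ we associate $2m$ tests: the visited node of level $j$ is tested at $y_{j0}-z_{j0}$ and at $y_{j1}-z_{j1}$.

\begin{lemma}\label{lem-tests}
The vector $F(x)$ is determined by $x$ and by the outcomes of these tests.
\end{lemma}

\begin{proof}
The coordinate $F_0$ does not depend on the labeling. Fix $j$ and $e$, let $\omega$ be the visited node of level $j$, and let $\Delta=y_{je}-z_{je}$. The projection on an interval commutes with minima and maxima. By~\eqref{e-F} and~\eqref{e-local}, the two coordinates of $F(x)$ indexed by $(j,e)$ therefore depend on the labeling only through the projections on $[-1,1]$ of
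\[
(c_\omega-\Delta)+\delta_{\omega e}\qquad\text{and}\qquad(\Delta-c_\omega)+\delta_{\omega e}\,.
\]
These projections are $(1,-1)$ if the outcome is ``above'', and $(-1,1)$ if it is ``below''. In the remaining case, the outcome gives the label.
\end{proof}

\begin{proposition}\label{prop-tree}
Suppose that an algorithm with $N$ rounds of $p$ evaluations of $F$ finds $\tau_m$ with probability at least $9/10$, when the labeling is uniformly random. Then
\[
N\ge\frac{m\log(1+D/10)}{5\log_2(8p)\log(2p+1)}\,.
\]
\end{proposition}

\begin{proof}
By averaging, we may assume that the algorithm is deterministic. The \emph{record} of a run, up to some round, is the list of the outcomes of all the tests associated with its queries. By Lemma~\ref{lem-tests}, the record determines the next queries and, at the end, the output. A node is \emph{closed} as long as no test has opened it. The labelings that produce a given record are described by conditions on individual labels, and none of these conditions involves the bit of a closed node. Hence, given the record, the bits of the closed nodes are independent and uniform.

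\smallskip
\emph{Step 1: a round visits few closed true nodes.} Fix a round, and condition on the record before it. Let $X$ be the number of true nodes that are closed at the start of the round and are visited during it. The true nodes visited by one query form an initial segment of the true path, so a single query visits all these $X$ nodes. If $X\ge r$, the first $r$ closed nodes visited by this query $x$ are true. The bits of the first $r-1$ of them must then take the values prescribed by $\sigma(x)$. For a given query, this has probability at most $2^{1-r}$. Thus
\[
\E X\le\sum_{r\ge1}\min(1,p\,2^{1-r})\le\lceil\log_2p\rceil+2\le\log_2(8p)\,.
\]
Let $V_j$ be the number of rounds that start with $\tau_{<j}$ closed and visit it. Summing over the rounds gives $\sum_j\E V_j\le N\log_2(8p)$. We fix a level $j$ such that
\begin{equation}\label{e-Vj}
\E V_j\le N\log_2(8p)/m\,,
\end{equation}
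and we denote by $O$ the event that $\tau_{<j}$ is opened during the run.

\smallskip
\emph{Step 2: the node $\tau_{<j}$ must often be opened.} Let $\iota$ be the map on labelings that flips the bit of the true node of level $j$. This node is determined by the bits of the earlier levels, so $\iota$ is an involution, and it preserves the uniform distribution. Let $E$ be the event that $\iota$ changes $\tau_m$. If $j=m$, this event is certain. If $j<m$, the two true paths end at distinct nodes of level $m$, which are determined by the bits of the levels less than $m$. The bits of these two nodes differ with probability $1/2$. In both cases, $\Prob(E)\ge1/2$.

A labeling outside $O$ and its image by $\iota$ produce the same record, and hence the same output. So, for each labeling in $E\setminus O$, the algorithm errs on this labeling or on its image. It follows that $1/2-\Prob(O)\le2/10$, that is,
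\begin{equation}\label{e-O}
\Prob(O)\ge3/10\,.
\end{equation}

\smallskip
\emph{Step 3: opening a node takes a binary search.} Condition on all the bits, which fixes the node $\tau_{<j}$, and on the shifts of all the other nodes. The shift $c$ of $\tau_{<j}$ is still uniform among $D$ values. The run does not depend on $c$ before the first round that visits $\tau_{<j}$. This round makes at most $2p$ tests of this node. They open it for at most $2p$ values of $c$, and they split the other values into at most $2p+1$ classes with the same outcomes. Within a class, the runs coincide until the next round that visits $\tau_{<j}$. By induction on $k\ge0$, there are at most $(2p+1)^k-1$ values of $c$ for which $O$ occurs with $V_j\le k$. By Markov's inequality,
\[
\Prob(O)\le\frac{(2p+1)^k-1}{D}+\frac{\E V_j}{k+1}\,.
\]
Take the largest integer $k\ge0$ such that $(2p+1)^k\le1+D/10$. Using~\eqref{e-O}, we get
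\[
\E V_j\ge\frac{k+1}5\ge\frac{\log(1+D/10)}{5\log(2p+1)}\,.
\]
We conclude by~\eqref{e-Vj}.
\end{proof}

\subsection{The lower bound}
It remains to choose $m$ and $D$.

\begin{theorem}\label{th-all}
There is an absolute constant $c>0$ such that, for all $n\ge5$, $K\ge12$, and $p\ge1$,
\[
Q_p(n,K)\ge c\,\frac{n\log(1+K/n)}{\log^2(2p)}\,.
\]
This holds even if the algorithm only has to be correct on deterministic games with $\kappa(F)\le K$, $\rho(F)=\pm1$, and integer payments of absolute value at most $K/2$.
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{e-param}
m=\min\bigl\{\lfloor(n-1)/4\rfloor,\ \lfloor K/12\rfloor\bigr\}\ge1\,,\qquad D=\lfloor K/(12m)\rfloor\ge1\,,
\end{equation}
and pad the operators~\eqref{e-F} to dimension $n$. Since $2H\le12mD\le K$, Lemma~\ref{lem-bias} shows that they belong to the stated class, and that the sign of $\rho(F)$ gives $\tau_m$. A majority vote over a constant number of runs lowers the error probability from $1/3$ to $1/10$. In view of Proposition~\ref{prop-tree}, it suffices to check that
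\begin{equation}\label{e-compare}
m\log(1+D/10)\ge\tfrac1{480}\,n\log(1+K/n)\,.
\end{equation}
If $m=\lfloor K/12\rfloor$, the left-hand side is at least $(K/24)\log(1.1)\ge K/480$, and $K\ge n\log(1+K/n)$. Otherwise, $n/8\le m\le n/4$ and $D\ge K/(24m)\ge K/(6n)$. Then~\eqref{e-compare} follows from the concavity inequality $\log(1+u/60)\ge\frac1{60}\log(1+u)$.
\end{proof}

Together with Proposition~\ref{prop-upper}, this proves~\eqref{e-main}. We deduce the following.

\begin{corollary}
Let $n\ge5$ and $K\ge12$, and fix $a>0$. Then $Q(n,K)=\Theta(K)$ if $K\le an$, and $Q(n,K)=\Theta(n\log K)$ if $K\ge n^{1+a}$. The implied constants depend only on $a$, and both bounds are attained by deterministic algorithms.
\end{corollary}

\subsection{Application to fixed points of nonexpansive maps}
Freezing the coordinate $x_0$ turns the decision problem into a fixed point problem.

\begin{corollary}\label{cor-cube}
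Let $d\ge4$ and $0<\eta\le1/24$. Consider a randomized algorithm which, for every order-preserving and sup-norm nonexpansive self-map $f$ of $[0,1]^d$, outputs with probability at least $2/3$ a point $u$ such that $\|f(u)-u\|_\infty\le\eta$. If it makes $p$ evaluations of $f$ per round, it needs
\[
\Omega\Bigl(\frac{d\log(1+1/(d\eta))}{\log^2(2p)}\Bigr)
\]
rounds in the worst case. In particular, if $a>0$ is fixed and $\eta\le d^{-1-a}$, the randomized sequential complexity is $\Theta(d\log(1/\eta))$, with or without the assumption that $f$ is order-preserving.
\end{corollary}

\begin{proof}
Take $n=d+1$ and $K=1/(2\eta)$, and define $m$ and $D$ by~\eqref{e-param}. For $u\in[-H,H]^{4m}$, put $x=(0,u)$, and let $f(u)$ consist of the coordinates of $F(x)$ other than $F_0(x)$. This map is order-preserving and nonexpansive. The numbers $Y_{je}(x)$ and $Z_{je}(x)$ lie in $[-H,H]$, and each $F_i(x)$ lies between $x_i$ and $T_i(x)$. Hence $f$ maps the cube $[-H,H]^{4m}$ to itself.

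Suppose that $\|f(u)-u\|_\infty<1$. If $\rho(F)=1$, then by~\eqref{e-forced} some coordinate satisfies $F_i(x)\ge x_i+1$. It can only be the coordinate $0$, so $y_{m1}\ge1$. Similarly, $y_{m1}\le-1$ if $\rho(F)=-1$. Thus $u$ determines $\tau_m$.

Now rescale the cube to $[0,1]^{4m}$, and add $d-4m$ coordinates that are ignored and mapped to $0$. A residual $\eta$ for the rescaled map corresponds to a residual at most $2H\eta\le1/2$ for $f$. One evaluation of the rescaled map costs one evaluation of $F$. The lower bound follows from a majority vote, Proposition~\ref{prop-tree}, and~\eqref{e-compare}. The matching upper bound is Theorem~\ref{th-cly}.
\end{proof}

\section{Concluding remarks}
The product $R(F)\cond(F)$ was introduced in~\cite{AGKS18} to analyze one algorithm. We have shown that it is the worst-case oracle complexity of the problem itself: exactly so for sound algorithms in dimension at least of order $\kappa\log\kappa$, and up to a constant factor in dimension at least of order $\kappa$. When $\kappa\ge n^{1+a}$, the bound can be replaced by $n\log\kappa$, and by nothing of smaller order.

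Two questions remain. We do not know the order of $Q(n,K)$ when $K/n$ tends to infinity more slowly than every power of $n$. In particular, value iteration might be optimal up to a constant factor until $K$ reaches $n\log n$. Moreover, the games of Section~\ref{sec-all} store a label for each node of a binary tree. It would be interesting to know whether the lower bound of Theorem~\ref{th-all} holds for games whose size is polynomial in $n$ and $\log K$.

\end{document}
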